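# Limits of two-step low-rank matrix recovery under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized Huber regression recovers a $d_1\times d_2$ matrix of rank $r$ from $n\gtrsim rd$ Gaussian measurements, $d=d_1+d_2$, with squared error of order $\sigma^2rd/n$, however small the noise scale $\sigma$ is. Yu, Sun and Zhou (*Bernoulli* **30** (2024) 2326–2345) left open whether this rate is available to two-step procedures, which average a fixed function of the observations and then use only the average. We answer the question for matrix sensing with $r\ge2$, allowing any $B$-bit additive summary and any second step. Let $D=d_1d_2$. For finite-variance noise and a large, polynomially bounded signal-to-noise ratio, $D\min(n,D)$ bits are necessary and sufficient, up to logarithmic factors. In the square case with $n\ge d^2$, this is $d^4$ bits even at rank two. When $n$ is large and the summary holds at least a multiple of $rdD$ numbers, we determine the trade-off between size and error up to logarithms. A second lower bound shows that summaries of the size of the matrix fail already under Gaussian noise. It extends to multitask regression with far fewer tasks than covariates.

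**Keywords:** Fisher information; heavy-tailed data; low-rank matrix recovery; mergeable summary; minimax lower bound

## 1. Introduction

In matrix sensing, a low-rank matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$ is estimated from independent observations
$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Two kinds of estimator are in use when the errors have only a finite variance $\sigma^2$. One minimizes a robust loss of the residuals. The other, as in Minsker [14], reduces the sample to a truncated average and then computes a low-rank fit to that average. The second kind is convenient because averages from different sources can be added and the data discarded.

Yu, Sun and Zhou [22] proved that the nuclear norm penalized Huber estimator has squared error $O(\sigma^2rd/n)$ at rank $r$. Earlier bounds for truncation estimators involve a moment of $y_i$, which does not shrink with $\sigma$. Remark 7 of [22] leaves open whether a two-step procedure can have a sharp, noise-proportional error in matrix sensing or multitask regression.

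In this paper we show that the obstacle is the averaging step itself. For sensing under finite-variance noise, a summary that supports the Huber rate must be essentially as large as the smaller of the raw sample and the $D\times D$ Gram matrix. Low rank does not reduce this size. If $\|\Theta^*\|_{\rm F}\le R$, $r\ge2$, $n\ge D(R/\sigma)^8$, and the summary has $B$ bits with $rdD\lesssim B\lesssim D^2$, then the best squared error is
$$\frac{rd}{n}\min\Big\{R^2,\ \sigma^2\frac{D^2}{B}\Big\},$$
where logarithms are ignored. By contrast, two $d_1\times d_2$ averages suffice for large $n$ if the second may depend on the first.

Our main proof makes use of the heavy tails. Noise of variance $\sigma^2$ can make roughly a fraction $\sigma^2/R^2$ of the observations independent of $\Theta^*$. We show that the part of the score responsible for the Huber rate can be expressed through these uninformative observations alone. Their contribution to the summary is formed without knowledge of $\Theta^*$, so it must serve about $D^2$ directions at once.

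### 1.1. Related work and paper organization

Learning from one fixed average is the subject of compressive statistical learning [11], and our summaries are mergeable in the sense of [1]. A cost of linear aggregation was established for heavy hitters in [9].

In regression, the closest antecedents concern particular summaries. Pilanci and Wainwright [16] showed that one linear sketch of the rows is statistically suboptimal and that iteration repairs it. Li, Cai and Li [13] found that signal strength enters the error when the Gram matrix is replaced by a proxy. Our bounds hold for arbitrary nonlinear features. They do not restrict the sensing estimator of Fan, Wang and Zhu [8], which retains the Gram matrix.

Quadratic space bounds are known for unstructured regression in a stream [5,6]. For Gaussian measurements, [20] gave a trade-off between memory and sample size, recently sharpened in the noiseless case in [15]. Applied to a linear space of rank-$r$ matrices, these results concern about $(rd)^2$ bits. No bound valid for all streaming algorithms can give our $d^4$; see Remark 3.

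Distributed lower bounds for fixed designs appear in [3,7]. We borrow the use of Fisher information under bit constraints from [2]. The direct-sum and change-of-measure steps for Gaussian noise are in the spirit of [3], and our splitting of the score is modeled on the proof of Stam's inequality [21].

Section 2 defines the procedures, and Section 3 states the results. All proofs are in the Appendix.

**Notation.** We identify matrices with vectors in $\mathbb R^D$ and write $x_i=\mathrm{vec}(X_i)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The Euclidean norm of a vector or tensor is $|\cdot|$. The $\mathcal N(0,s^2)$ density is $\varphi_s$, and $\varphi=\varphi_1$. Constants $c,C$ and those in $\lesssim$ are absolute, except that in upper bounds they may depend on the failure probability.

## 2. Two-step matrix recovery

### 2.1. Model and methods

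Let $d_1\ge\max(d_2,2)$, $2\le r\le\max(d_2,2)$ and $R\ge\sigma>0$. Write $K=R^2/\sigma^2$. We consider (1.1) under the following conditions.

- (A1) $\mathrm{rank}(\Theta^*)\le r$ and $\|\Theta^*\|_{\rm F}\le R$.
- (A2) The $X_i$ have independent $\mathcal N(0,1)$ entries.
- (A3) The $\epsilon_i$ are i.i.d., independent of the $X_i$, centered, and of variance at most $\sigma^2$.

This is a submodel of the one in [22], so our lower bounds apply there as well.

**Definition 2.1.** A *$B$-bit two-step procedure* is an estimator
$$\widehat\Theta=g(S),\qquad S=F_1(X_1,y_1)\oplus\cdots\oplus F_n(X_n,y_n),$$
where $\oplus$ is the operation of a commutative monoid with at most $2^B$ elements. The measurable maps $F_i$ and $g$ may depend on $(n,d_1,d_2,r,R,\sigma)$ and on shared randomness independent of the data.

**Remark 1.** Take $\sigma=1$ and consider a Lipschitz function of an average of $m$ real features. Suppose that $m$, the Lipschitz constant and, with probability close to one, the average are bounded by a fixed power of $nD$. Rounding the features and adding modulo a large integer gives a procedure with $B\lesssim m\log(nD)$, at a negligible cost in error. In particular, soft-thresholding the singular values of a polynomially bounded $d_1\times d_2$ average corresponds to $B\asymp D\log(nD)$.

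Fix a failure probability $\beta\in(0,\beta_0]$, where $\beta_0$ is a small absolute constant. Let $\Pi(B)$ be the infimum of the numbers $a$ for which some $B$-bit procedure satisfies
$$\mathbb P\Big(\|\widehat\Theta-\Theta^*\|_{\rm F}^2>a\,\frac{\sigma^2rd}{n}\Big)\le\beta$$
uniformly under (A1)–(A3). Thus $\Pi(B)$ is the factor lost relative to the Huber rate.

### 2.2. Algorithms

Our upper bounds build a linear map $\mathcal M$ and a matrix $Z$ from the summary and solve a version of the matrix Dantzig selector [4]:
$$\widehat\Theta\in\operatorname{argmin}\{\|\Theta\|_*:\ \|Z-\mathcal M\Theta\|_2\le\nu\}.\tag{2.1}$$
Put $G=n^{-1}\sum_ix_ix_i^{\rm T}$ and $\bar z=n^{-1}\sum_iy_ix_i$. We use three summaries.

1. *One matrix.* Keep $\bar z$, and take $(\mathcal M,Z)=(I,\bar z)$.
2. *Full second moments.* Take $(\mathcal M,Z)=(G,\bar z)$. This needs $(D+1)\min(n,D)$ numbers, since each observation can instead be stored in its own slot.
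3. *Random instruments.* Draw $\Gamma\in\mathbb R^{k\times D}$ with independent $\mathcal N(0,1/k)$ entries. Average the $k(D+1)$ features $\Gamma x_i(x_i^{\rm T},y_i)$, and take $(\mathcal M,Z)=(\Gamma^{\rm T}\Gamma G,\Gamma^{\rm T}\Gamma\bar z)$.

## 3. Theoretical guarantees

### 3.1. Matrix sensing

Throughout this subsection $n\ge rd$ and $B\ge D$. Our main result is the following.

**Theorem 3.1.** *Assume (A1)–(A3), and let $\bar B=B\log^6(nD)$. Then*
$$\Pi(B)\gtrsim\min\Big\{K,\ \frac{D^2}{\bar B},\ \Big(\frac{nD}{\bar B}\Big)^{1/5}\Big\}.\tag{3.1}$$
*The bound holds for one known noise law, a mixture of two centered normal laws that depends only on $(n,D,B,R,\sigma)$.*

For small summaries, heavy tails are not needed.

**Theorem 3.2.** *Assume (A1) and (A2), and restrict the noise to $\mathcal N(0,\sigma^2)$. Then*
$$\Pi(B)\gtrsim\min\Big\{K,\frac{N_*D}{B}\Big\},\qquad N_*=\min\Big\{rd,\frac{n}{\sqrt{rd}\,\log d}\Big\}.\tag{3.2}$$
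*If $d_2=1$, the same holds with $N_*=d_1$.*

The upper bounds rest on a standard deterministic estimate.

**Proposition 3.1.** *Suppose that $\mathrm{rank}(\Theta^*)\le r$, that $\|Z-\mathcal M\Theta^*\|_2\le\nu$, and that*
$$|\langle\Delta',(\mathcal M-I)\Delta\rangle|\le\tfrac1{30}\|\Delta\|_{\rm F}\|\Delta'\|_{\rm F}\tag{3.3}$$
*for all $\Delta,\Delta'$ of rank at most $r$. Then (2.1) satisfies $\|\widehat\Theta-\Theta^*\|_{\rm F}\le12\sqrt r\,\nu$.*

**Theorem 3.3.** *Assume (A1)–(A3) and $n\ge Crd$, and let $\Lambda=\log(nDK)$. If $B\ge CD\Lambda$, then $\Pi(B)\lesssim K$. If $B\ge CkD\Lambda$ for an integer $k\ge Crd$, then*
$$\Pi(B)\lesssim\max\{1,\min(n,D)/k\}.$$

Comparing Theorems 3.1 and 3.3 gives the threshold and the trade-off.

**Corollary 3.4.** *Assume (A1)–(A3) and $n\ge Crd$.*

*(i) If $a\ge1$, $K\ge Ca$ and $\Pi(B)\le a$, then*
$$B\gtrsim\frac{D\min(n,D)}{a^5\log^6(nD)}.$$
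*Conversely, $B\ge CD\min(n,D)\Lambda$ implies $\Pi(B)\lesssim1$.*

*(ii) If $n\ge DK^4$ and $B\ge CrdD\log(nD)$, then*
$$\min\Big\{K,\frac{D^2}{B\log^6(nD)}\Big\}\lesssim\Pi(B)\lesssim1+\min\Big\{K,\frac{D^2\log(nD)}{B}\Big\}.$$

**Remark 2 (The question in [22]).** Consider one $d_1\times d_2$ average, so that $B\asymp D\log(nD)$. By Theorem 3.2, its worst-case squared error is at least of order $R^2rd/n$ whenever $K\le N_*/\log(nD)$, whatever the features and the second step. Since $N_*\ge\sqrt{rd}/\log d$, the loss at high signal-to-noise ratio is polynomial in $d$ for every polynomial sample size. Under finite-variance noise, Theorem 3.1 raises the loss to $D$, up to logarithms, once $K\ge D$ and $n\ge D^5$.

**Remark 3 (A second average).** Compute $\widehat\Theta_1$ from the one-matrix summary of half the sample. Let $Z$ be $\widehat\Theta_1$ plus the average of $(y_i-\langle X_i,\widehat\Theta_1\rangle)X_i$ over the other half, and solve (2.1) with $\mathcal M=I$. By (A.9) below, the squared error is $O\{(\sigma^2+R^2rd/n)\,rd/n\}$. This is the Huber rate once $n\gtrsim Krd$. For large $n$, one adaptive step therefore reduces the summary from about $D^2$ numbers to $2D$.

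**Remark 4 (Scope).** We do not claim that the exponent $1/5$ is sharp. It affects the trade-off for $n<DK^4$, but not the order of the threshold in Corollary 3.4(i). The lower bounds say nothing at $\sigma=0$. Whether Gaussian noise alone forces $D^2$ bits at bounded rank remains open. The upper bounds are for independent noise and a fixed confidence level.

### 3.2. Multitask regression

Let $y_i=(\Theta^*)^{\rm T}x_i+\epsilon_i$, with independent $x_i\sim\mathcal N(0,I_{d_1})$ and $\epsilon_i\sim\mathcal N(0,\sigma^2I_{d_2})$.

**Corollary 3.5.** *Let $n\ge2(d_1+1)$ and $B\ge d_1$. For every $B$-bit two-step procedure there is a $\Theta^*$ of rank at most one, with $\|\Theta^*\|_{\rm F}\le R$, such that with probability at least $\beta_0$,*
$$\|\widehat\Theta-\Theta^*\|_{\rm F}^2\gtrsim\frac{\sigma^2d_1}{n}\min\Big\{K,\frac{d_1^2}{B}\Big\}.$$

Thus one $d_1\times d_2$ average loses a factor $\min(K,d_1/d_2)$, up to logarithms. We do not settle the multitask question for $d_1\asymp d_2$.

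## Appendix: Proofs

### A.1. Preliminaries

Set $r'=\lfloor r/2\rfloor$, $p=\lfloor d_1/2\rfloor r'$ and $q=\lfloor d_2/r'\rfloor$. Then $p\asymp rd$, $pq\asymp D$ and $p\le n/4$. Call the last $\lfloor d_1/2\rfloor$ rows *lower* and the others *upper*. Our priors do not depend on the procedure, so in the lower bounds we fix its shared randomness.

**Lemma A.1.** *Let $u\in\mathbb R^p$ have i.i.d. coordinates, either $\mathcal N(0,1/n)$ or with the cosine density $\sqrt n\cos^2(\pi\sqrt n\,v/2)$ on $|v|\le n^{-1/2}$. Suppose the law of an observation depends smoothly on $u$, and also on an independent nuisance variable known to the estimator. If its Fisher information matrix $J$ for $u$ satisfies $\mathbb E\operatorname{tr}J\le C_0np$, then every estimator satisfies*
$$\mathbb P(|\hat u-u|^2\ge c_0p/n)\ge c_0,$$
*where $c_0>0$ depends only on $C_0$.*

*Proof.* The prior information per coordinate is at most $\pi^2n$. The van Trees inequality [10], averaged over the nuisance variable by Jensen's inequality, gives for every estimator
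$$\mathbb E|\hat u-u|^2\ge\frac{p^2}{\mathbb E\operatorname{tr}J+\pi^2np}\ge\frac{c_1p}{n}.$$
Apply this to the projection $\bar u$ of $\hat u$ onto the ball of radius $T\sqrt{p/n}$, where $T\ge1$. By the Paley–Zygmund inequality, $|\bar u-u|^2\ge c_1p/(2n)$ with probability at least $c_2T^{-4}$. We have $|\hat u-u|\ge|\bar u-u|$ when $u$ lies in the ball, which fails with probability at most $15T^{-6}$. Take $T$ large. ∎

Place $\sigma u$, with the cosine prior, in a $\lfloor d_1/2\rfloor\times r'$ block. Under Gaussian noise the whole sample has $J=nI$, so $\Pi(B)\gtrsim1$. We may therefore assume that the minima in (3.1) and (3.2) exceed any fixed constant.

The next lemma uses the Maurey–Pisier interpolation [17].

**Lemma A.2.** *Let $X$ be a standard Gaussian vector, and let $M$ be a function of $X$ with at most $2^B$ values. Let $V$ be a continuously differentiable map into a Hilbert space, with polynomially bounded derivative $V'$ and $\mathbb EV(X)=0$. Then*
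$$\mathbb E\|\mathbb E[V(X)\mid M]\|^2\le4B\,\mathbb E\|V'(X)\|_2^2.$$

*Proof.* Write $v=\mathbb E[V(X)\mid M]$ and take an independent copy $\tilde X$ of $X$. The vectors $X_\alpha=X\sin\alpha+\tilde X\cos\alpha$ and $\dot X_\alpha=X\cos\alpha-\tilde X\sin\alpha$ are independent and standard Gaussian. With $m_\alpha=\mathbb E[\dot X_\alpha\mid X_\alpha,M]$,
$$\mathbb E\|v\|^2=\mathbb E\langle v,V(X)-V(\tilde X)\rangle=\int_0^{\pi/2}\mathbb E\langle v,V'(X_\alpha)m_\alpha\rangle\,d\alpha.$$
The mean of a standard Gaussian vector, conditioned on an event of probability $\delta$, has squared norm at most $2\log(1/\delta)$. Hence $\mathbb E[|m_\alpha|^2\mid X_\alpha]\le2B\log2$. By Cauchy–Schwarz, the integrand is at most
$$(\mathbb E\|v\|^2)^{1/2}\,(2B\log2\cdot\mathbb E\|V'(X)\|_2^2)^{1/2}.$$
Finally, $(\pi^2/2)\log2<4$. ∎

### A.2. Proof of Theorem 3.1

**Step 1: the prior.** Let $\theta_0$ be the outer product of two independent random sign vectors, supported on the upper rows and normalized so that $|\theta_0|=1$.

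Choose $r'$ disjoint groups of $q$ columns, and give each column a new random sign. For each pair consisting of a lower row and a group, form the matrix supported there whose entries are the column signs divided by $\sqrt q$. This gives orthonormal matrices $E_1,\dots,E_p$, orthogonal to $\theta_0$.

Let $u$ have the cosine prior, so that $|u|\le1/2$, and put
$$\theta=\kappa_0\theta_0+\theta_1,\qquad\theta_1=\sum_ju_jE_j,\qquad\kappa_0=\sqrt{1-|u|^2}.$$
Then $|\theta|=1$ and $\mathrm{rank}(\theta)\le1+r'\le r$.

For another independent sign vector $\zeta\in\mathbb R^p$, the derivative of $\theta$ in $u$ along $\zeta/\sqrt p$ is
$$h=h_1-\kappa_1\theta_0,\qquad h_1=p^{-1/2}\sum_j\zeta_jE_j,\qquad\kappa_1=\frac{\langle\zeta,u\rangle}{\kappa_0\sqrt p}.$$
We have $h\perp\theta$, $|\kappa_1|\le1$, $|h|^2\le2$ and $\mathbb E\kappa_1^2\lesssim1/n$. Let $\omega$ collect $u$ and all the signs, and let $\mathcal H$ be the space of square-integrable functions of $\omega$.

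Given the $|u_j|$, each of $\langle\theta_0,v\rangle$, $\langle\theta_1,v\rangle$ and $\langle h_1,v\rangle$ is a quadratic polynomial in independent signs with second moment $O(|v|^2/D)$. By Bonami's inequality, for each fixed $k\ge2$,
$$\|\langle\theta,v\rangle\|_{L^k}+\|\langle h,v\rangle\|_{L^k}\le C_k|v|/\sqrt D.\tag{A.1}$$

Define
$$\lambda_\ell=\sup_{|T|=1}\mathbb E\langle T,\theta^{\otimes\ell}\otimes h\rangle^2=\sup_{\|a\|_{\mathcal H}=1}\big|\mathbb E[a\,\theta^{\otimes\ell}\otimes h]\big|^2.$$
We claim that
$$\lambda_{\ell+1}\le\lambda_\ell,\qquad\lambda_1\lesssim\frac1{D^2}+\frac1{nD},\qquad\lambda_{12}\lesssim D^{-6}.\tag{A.2}$$
The first bound follows by slicing $T$ along its first index and using Cauchy–Schwarz with $|\theta|=1$.

For the second, write
$$\theta^{\rm T}Th=\kappa_0\theta_0^{\rm T}Th_1+\theta_1^{\rm T}Th_1-\kappa_1\theta^{\rm T}T\theta_0,$$
and note that $\mathbb E|Th_1|^2+\mathbb E|T\theta_0|^2\lesssim1/D$. Integrating first over $\theta_0$, the first term has second moment $O(D^{-2})$. Integrating first over $u$, the second has second moment at most $n^{-1}\mathbb E|Th_1|^2$. The third has second moment at most $\mathbb E\kappa_1^2\,\mathbb E|T\theta_0|^2$.

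For the last bound, let primes denote an independent copy. By Cauchy–Schwarz and (A.1),
$$\mathbb E[aa'\langle\theta,\theta'\rangle^{12}\langle h,h'\rangle]\le2(\mathbb E\langle\theta,\theta'\rangle^{24})^{1/2}\lesssim D^{-6}.$$

**Step 2: the noise.** Let $s^2\in[1/D,1/2]$, $\rho=\sqrt{1-s^2}$, $L^2\ge4\log(nD)$ and $\eta=s^2/L^2$. The constants in Steps 2–5 do not depend on $s$ or $L$. Take $\Theta^*=\rho\theta$ and the noise density $(1-\eta)\varphi_s+\eta\varphi_L$, whose variance is at most $2s^2$.

Let $\chi$ be smooth, with $|\chi'|\le1$, $|\chi|\le2L$, and $\chi(t)=t$ for $|t|\le L$. Writing $t=\langle\theta,x\rangle$, we work with the conditional density
$$f(y\mid x)=(1-\eta)\varphi_s(y-\rho t)+\eta\varphi_L(y-\rho\chi(t)).$$
A sample from $f$ is within total variation $ne^{-L^2/2}$ of a sample from the true model. Moreover,
$$f(y\mid x)\ge\gamma\,\frac{\mathbf 1(|y|\le L)}{2L},\qquad\gamma=2\varphi(3)\eta.\tag{A.3}$$

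**Step 3: splitting the score.** Let $\dot f$ be the derivative of $f$ in $u$ along $\zeta/\sqrt p$. The information $J$ in the summary $S$ satisfies
$$p^{-1}\mathbb E\operatorname{tr}J=\mathbb E\Big(\mathbb E\Big[\sum_i\frac{\dot f}{f}(y_i\mid x_i)\Bigm|S,\omega\Big]\Big)^2.\tag{A.4}$$
Define
$$\Psi(y,t)=-\rho\{\varphi_s'(y-\rho t)+y\varphi_s(y-\rho t)\},$$
and write $\dot f=\dot f_1+\dot f_2$, where
$$\dot f_2=(1-\eta)\langle h,x\rangle\Psi(y,t)\mathbf 1(|y|\le L).$$
Then $\dot f_1$ equals $\rho\langle h,x\rangle$ times
$$(1-\eta)\big\{y\varphi_s(y-\rho t)\mathbf 1(|y|\le L)-\varphi_s'(y-\rho t)\mathbf 1(|y|>L)\big\}-\eta\chi'(t)\varphi_L'(y-\rho\chi(t)).$$

Given $\omega$, the variable $\langle h,x\rangle$ is centered and independent of $(t,y)$. Hence $\dot f_1/f$ is centered. Let $y_0=\rho t+s\xi$, with an independent $\xi\sim\mathcal N(0,1)$. Cauchy–Schwarz over the two mixture components gives
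$$\mathbb E(\dot f_1/f)^2\le2\big\{\mathbb Ey_0^2+s^{-2}\mathbb E[\xi^2\mathbf 1(|y_0|>L)]+\eta/L^2\big\}\lesssim1,$$
because $y_0\sim\mathcal N(0,1)$ and $\mathbb P(|y_0|>L)\le D^{-2}\le s^4$. Thus $\dot f_1$ contributes $O(n)$ to (A.4).

**Step 4: passing to the uninformative observations.** Fix $\omega$. Given the data, put each index $i$ in a set $\mathcal I$ independently with probability
$$\frac{\gamma\,\mathbf 1(|y_i|\le L)}{2Lf(y_i\mid x_i)},$$
which is at most one by (A.3). Unconditionally, the indices belong to $\mathcal I$ independently with probability $\gamma$. Given $\mathcal I$, the observations are independent, and those in $\mathcal I$ have law
$$Q=\mathcal N(0,I_D)\otimes\mathrm{Unif}[-L,L].$$

Set
$$g_\omega(x,y)=2L\,\Psi(y,\langle\theta,x\rangle)\langle h,x\rangle,\qquad V_\omega=\sum_{i\in\mathcal I}g_\omega(x_i,y_i).$$
By construction,
$$\sum_i\frac{\dot f_2}{f}(y_i\mid x_i)=\frac{1-\eta}{\gamma}\,\mathbb E[V_\omega\mid\text{data}].$$

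Let $M=\bigoplus_{i\in\mathcal I}F_i(X_i,y_i)$. By commutativity and associativity, $S$ is a function of $\mathcal I$, $M$ and the observations outside $\mathcal I$. Given $\mathcal I$, those observations are independent of the ones inside. Jensen's inequality therefore gives
$$\mathbb E(\mathbb E[V_\omega\mid S])^2\le\mathbb E(\mathbb E[V_\omega\mid\mathcal I,y_{\mathcal I},M])^2.$$

The law of $(\mathcal I,x_{\mathcal I},y_{\mathcal I},M)$ does not depend on $\omega$. We may thus average the right side over $\omega$ and regard $V$ as an $\mathcal H$-valued function of $x_{\mathcal I}$. Given $(\mathcal I,y_{\mathcal I})$ it is centered, because $h\perp\theta$.

Define $T_{x,y}:\mathbb R^D\to\mathcal H$ by $T_{x,y}v=\langle\nabla_xg_\omega(x,y),v\rangle$, and let
$$A_i=\mathbf 1(i\in\mathcal I)\,T_{x_i,y_i}T_{x_i,y_i}^*.$$
Then $\|V'\|_2^2=\|\sum_iA_i\|_2$. Lemma A.2, applied given $(\mathcal I,y_{\mathcal I})$, yields
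$$p^{-1}\mathbb E\operatorname{tr}J\lesssim n+\frac B{\gamma^2}\,\mathbb E\Big\|\sum_iA_i\Big\|_2.\tag{A.5}$$

**Step 5: the operator norm.** The $A_i$ are i.i.d., positive semidefinite and of rank at most $D$. Following Rudelson [19], symmetrize and apply the noncommutative Khintchine inequality on the span of their ranges, which has dimension at most $nD$. For $W=\mathbb E\|\sum_iA_i\|_2$, this gives
$$W\le n\|\mathbb EA_1\|_2+C\{W\log(nD)\,\mathbb E\max_i\|A_i\|_2\}^{1/2}.$$
Consequently,
$$W\lesssim n\|\mathbb EA_1\|_2+L^2\,\mathbb E\max_i\|A_i\|_2.\tag{A.6}$$

For $|y|\le L$ we have $|\Psi|+|\partial_t\Psi|\lesssim Ls^{-3}$. Also $\nabla_xg_\omega=2L(\Psi h+\partial_t\Psi\,\langle h,x\rangle\theta)$. Hence (A.1) with $k=4$ gives
$$\|T_{x,y}\|_2^2\lesssim\frac{L^4}{s^6D}\Big(1+\frac{|x|^2}D\Big),\qquad\mathbb E\max_i\|A_i\|_2\lesssim\frac{L^6}{s^6D}.$$

For the other term in (A.6),
$$\|\mathbb EA_1\|_2=\gamma\sup_{\|a\|_{\mathcal H}=1}\mathbb E_Q\big|\nabla_x\mathbb E_\omega[a\,g_\omega]\big|^2.$$
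Let $H_\ell$ be the orthonormal Hermite polynomials. By Mehler's formula, the $\ell$-th Hermite coefficient of $t\mapsto\varphi_s(y-\rho t)$ is $\rho^\ell\varphi(y)H_\ell(y)$. Applying $-\rho(\partial_y+y)$ shows that the coefficients of $\Psi(y,\cdot)$ are
$$\Psi_0(y)=0,\qquad\Psi_\ell(y)=-\rho^{\ell+1}\sqrt\ell\,\varphi(y)H_{\ell-1}(y)\quad(\ell\ge1).$$
The split in Step 3 was chosen to make $\Psi_0$ vanish. Since $2\varphi\le1$, we have $\mathbb E_Q(2L\Psi_\ell)^2\le L\ell\rho^{2\ell}$.

Because $h\perp\theta$,
$$H_\ell(\langle\theta,x\rangle)\langle h,x\rangle=(\ell!)^{-1/2}I_{\ell+1}(\theta^{\otimes\ell}\otimes h),$$
where $I_k$ is the multiple Wiener integral. Recall from [12] that $\mathbb EI_k(T)^2\le k!\,|T|^2$, that $\mathbb E|\nabla I_k(T)|^2=k\,\mathbb EI_k(T)^2$, and that gradients of different orders are orthogonal. Together with (A.2) and $s^{-8}\le D^4$, these facts give
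$$\|\mathbb EA_1\|_2\le\gamma L\sum_{\ell\ge1}\ell(\ell+1)^2\rho^{2\ell}\lambda_\ell\lesssim\gamma L(\lambda_1+s^{-8}\lambda_{12})\lesssim\gamma L\Big(\frac1{D^2}+\frac1{nD}\Big).$$
Substituting in (A.5) and (A.6), with $\gamma\asymp s^2/L^2$, we obtain
$$\mathbb E\operatorname{tr}J\lesssim np\Big\{1+\frac{BL^3}{s^2D^2}+\frac{BL^{12}}{s^{10}nD}\Big\}.\tag{A.7}$$

**Step 6: conclusion.** Let $L^2=C_1\log(nD)$ and
$$s^{-2}=\min\Big\{K,\frac{D^2}{BL^{12}},\Big(\frac{nD}{BL^{12}}\Big)^{1/5}\Big\}.$$
We may assume $s^{-2}\ge2$, and $B\ge D$ implies $s^{-2}\le D$. By (A.7), Lemma A.1 applies with a constant $c_0$ that does not depend on $C_1$. Choose $C_1\ge4$ so that $ne^{-L^2/2}\le c_0/2$.

The estimator $\hat u_j=\langle\widehat\Theta,E_j\rangle/\rho$ satisfies $|\hat u-u|^2\le2\|\widehat\Theta-\Theta^*\|_{\rm F}^2$. In the true model, therefore, $\|\widehat\Theta-\Theta^*\|_{\rm F}^2\gtrsim p/n$ with probability at least $c_0/2$, averaged over the prior.

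Finally, multiply signal and noise by $\sigma/(\sqrt2s)$. Conditions (A1)–(A3) then hold, and the squared error is at least a constant times $s^{-2}\sigma^2p/n$. This proves (3.1). ∎

### A.3. Proof of Theorem 3.2

Choose $q+1$ disjoint $\lfloor d_1/2\rfloor\times r'$ blocks of entries, with block $0$ in the upper rows and blocks $1,\dots,q$ in the lower rows. Put $\theta_0\sim\mathcal N(0,I_p/p)$ in block $0$. Put $u\sim\mathcal N(0,I_p/n)$ in a uniformly random block $b\in\{1,\dots,q\}$. The resulting matrix has rank at most $r$. Let the noise be $\mathcal N(0,s^2)$, and reveal $(\theta_0,b)$ to the estimator.

Split the sample into $\lceil n/N\rceil$ groups of size at most $N=\lfloor cN_*\rfloor$, where $c$ is small and $1\le N\le p/4$. The information in $S$ is at most the sum of the informations in the group summaries. Consider one group, of size $N$ for notational ease, with summary $M$.

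In this proof $X_j\in\mathbb R^{N\times p}$ denotes the group's design on block $j$. Then
$$y=X_bu+w,\qquad w=X_0\theta_0+s\xi,\qquad\xi\sim\mathcal N(0,I_N),$$
and the score for $u$ is $X_b^{\rm T}\xi/s$.

**Reduction to mutual information.** Put $\Sigma=X_0X_0^{\rm T}/p+s^2I$ and write $\xi=s\Sigma^{-1}w+\tilde\xi$. Given $(X_0,w)$, the vector $\tilde\xi$ is centered with covariance at most $I$. The first part of the score has second moment
$$\mathbb E|X_b^{\rm T}\Sigma^{-1}w|^2=p\,\mathbb E\operatorname{tr}\Sigma^{-1}\le\frac{p^2N}{p-N-1}\lesssim pN.$$

Fix $b$, and let $Y=(X_0,y)$ and $\mathcal G=(M,Y,u,X_bu)$. Given $(X_0,w)$, which $\mathcal G$ determines, the pair $(\theta_0,\tilde\xi)$ is independent of $(X_b,\mathcal G)$. Conditioning further on $(\mathcal G,\theta_0)$ thus bounds the contribution of $X_b^{\rm T}\tilde\xi/s$ by $s^{-2}\mathbb E\|\mathbb E[X_b\mid\mathcal G]\|_{\rm F}^2$.

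Given $(Y,u,X_bu)$, the restriction of $X_b$ to $u^\perp$ is standard Gaussian. The squared mean of a law is at most twice its relative entropy with respect to the standard Gaussian. Hence
$$\mathbb E\|\mathbb E[X_b\mid\mathcal G]\|_{\rm F}^2\le N+2\,\mathsf I_b(X_b;M\mid Y,u,X_bu)\le N+2\,\mathsf I_b(X_b;M\mid Y).$$
Here $\mathsf I_b$ is mutual information under the joint law $P_b$ given $b$. The last step uses that $M$ is independent of $u$ given $(X_b,Y)$.

**The direct sum.** We claim that
$$q^{-1}\sum_b\mathsf I_b(X_b;M\mid Y)\lesssim1+B/q.\tag{A.8}$$
For $q=1$ this is immediate for every $N\le p/4$, which covers the case $d_2=1$.

In general, let $P_0$ be the law under which $y$, given the design, is $\mathcal N(0,\Sigma_0)$ with $\Sigma_0=\Sigma+(p/n)I$. Under $P_0$ the blocks $X_1,\dots,X_q$ are independent given $Y$, so
$$\sum_b\mathsf I_0(X_b;M\mid Y)\le B\log2.$$

Under $P_b$, the conditional covariance of $y$ is $\Sigma_0^{1/2}(I+\Omega)\Sigma_0^{1/2}$, where
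$$\Omega=n^{-1}\Sigma_0^{-1/2}(X_bX_b^{\rm T}-pI)\Sigma_0^{-1/2}.$$
Standard bounds on Gaussian singular values show that, with probability $1-O(1/d)$, we have $\Sigma_0\succeq I/16$ and
$$\|\Omega\|_{\rm F}\lesssim n^{-1}\sqrt{Np(N+\log d)}\lesssim\sqrt c/\log d.$$
The last step uses $N\lesssim cn/(\sqrt p\log d)$ and $n\ge p\gtrsim d$.

The ratio $W_b=dP_b/dP_0$ of the laws of the data depends only on $(X_b,Y)$. Under $P_b$, given the design, $2\log W_b$ is distributed as $z^{\rm T}\Omega z-\log\det(I+\Omega)$ with $z\sim\mathcal N(0,I_N)$. For small $c$, the Hanson–Wright inequality gives $P_b(W_b>e)\lesssim1/d\le1/q$.

The law of $M$ given $(X_b,Y)$ is the same under $P_b$ and $P_0$. Mutual information is at most the expected relative entropy with respect to any reference law for $M$ given $Y$. Take as reference the equal mixture of $P_0(M\in\cdot\mid Y)$ and the uniform law, and split according to whether $W_b\le e$. This gives
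$$\mathsf I_b(X_b;M\mid Y)\le\log2+e\,\mathsf I_0(X_b;M\mid Y)+B\,P_b(W_b>e),$$
and (A.8) follows.

**Conclusion.** Sum over the groups, and use $N\le p$, $pq\asymp D$ and $B\ge D$. This yields
$$\mathbb E\operatorname{tr}J\lesssim np\Big(1+\frac{B}{s^2ND}\Big).$$
Take $s^{-2}=\min\{K/T^2,ND/B\}$ and apply Lemma A.1, whose constant $c_0$ does not depend on $T$. The signal has norm at most $T$ with probability at least $1-2/T^2$. Choose $T$ with $2/T^2\le c_0/2$, and multiply signal and noise by $\sigma/s$. ∎

### A.4. Proofs of the upper bounds

*Proof of Proposition 3.1.* Let $\Delta=\widehat\Theta-\Theta^*$. Since $\|\widehat\Theta\|_*\le\|\Theta^*\|_*$, the decomposition in [18, Lemma 3.4] gives $\|\Delta\|_*\le2\sqrt{2r}\|\Delta\|_{\rm F}$.

Split the singular value decomposition of $\Delta$ into consecutive pieces of rank at most $r$. Their Frobenius norms sum to at most
$$\|\Delta\|_{\rm F}+\|\Delta\|_*/\sqrt r\le\sqrt{15}\,\|\Delta\|_{\rm F}.$$
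By (3.3), $\frac12\|\Delta\|_{\rm F}^2\le\langle\Delta,\mathcal M\Delta\rangle\le2\nu\|\Delta\|_*$, and the claim follows. ∎

*Proof of Theorem 3.3.* Each of the finitely many estimates below holds with any prescribed constant probability. We use repeatedly that a centered Gaussian matrix with covariance at most $v^2I_D$ has operator norm $O(v\sqrt d)$.

*One matrix.* The component of $\bar z-\Theta^*$ along $\Theta^*$ is centered, with variance at most $(2\|\Theta^*\|_{\rm F}^2+\sigma^2)/n$. Given the responses, the orthogonal component is centered Gaussian with covariance at most $n^{-2}\sum_iy_i^2\,I$. So, whatever the rank of $\Theta^*$,
$$\|\bar z-\Theta^*\|_2\lesssim(\|\Theta^*\|_{\rm F}+\sigma)\sqrt{d/n}.\tag{A.9}$$
Proposition 3.1 gives $\Pi\lesssim K$.

*Full second moments.* For $n\ge Crd$, the Gaussian design is a restricted isometry on matrices of rank $2r$, with any prescribed constant [4, Theorem 2.3]. Polarization gives (3.3) for $G$.

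Given the errors, $e=\bar z-G\Theta^*=n^{-1}\sum_i\epsilon_ix_i$ is Gaussian. Thus $\|e\|_2\lesssim\sigma\sqrt{d/n}$ and $|e|\lesssim\sigma\sqrt{D/n}$, so $\Pi\lesssim1$. This covers $k\ge\min(n,D)$. If $k<n\le D$, use only $k$ observations to get $\Pi\lesssim n/k$.

*Random instruments.* It remains to treat $k<D<n$. Here $\|G\|_2\lesssim1$. Condition on the data. For fixed unit $\Delta,\Delta'$ and a small constant $\varepsilon$, Bernstein's inequality gives
$$|\langle\Gamma\Delta',\Gamma G\Delta\rangle-\langle\Delta',G\Delta\rangle|\le\varepsilon$$
except with probability $2\exp(-c\varepsilon^2k)$. The unit matrices of rank at most $r$ have a $1/8$-net of size $\exp(Crd)$ [4, Lemma 3.1], and a difference of two of them splits into two orthogonal pieces of rank at most $r$. A union bound therefore gives (3.3) when $k\ge Crd$.

The residual is $\Gamma^{\rm T}\Gamma e$. Let $\bar e=e/|e|$. Given $\Gamma\bar e$, the residual equals $|\Gamma\bar e|^2e$ plus a centered Gaussian matrix with covariance at most $k^{-1}|e|^2|\Gamma\bar e|^2I$. Its operator norm is therefore $O\{\sigma\sqrt{d/n}\sqrt{D/k}\}$, and $\Pi\lesssim D/k$.

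*Finite precision.* In units where $\sigma=1$, Markov's inequality bounds all the sums and $\|\Gamma\|_2$ by a fixed power of $nDK$. Round each feature to a multiple of $(nDK)^{-C}$, and add modulo an integer of size $(nDK)^{C'}$. This uses $O(\Lambda)$ bits per feature. For large $C$ and $C'$, the changes in $\mathcal M$ and $Z$ are absorbed by the constants above. ∎

### A.5. Proofs of the corollaries

Corollary 3.4(i) follows by rearranging (3.1), and by taking $k\asymp\min(n,D)$ in Theorem 3.3. For part (ii), the condition $n\ge DK^4$ gives
$$nD/\bar B\ge\min(K,D^2/\bar B)^5\qquad\text{and}\qquad\Lambda\lesssim\log(nD).$$
Apply Theorem 3.1, and both parts of Theorem 3.3 with $k\asymp B/(D\Lambda)$.

For Corollary 3.5, let only the first column of $\Theta^*$ be nonzero. The other responses are then pure noise and can be generated from the shared randomness. The procedure becomes a $B$-bit procedure for (1.1) with $d_2=1$, to which Theorem 3.2 applies with $N_*=D=d_1$. ∎
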